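\documentclass[11pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\journal{}

\begin{document}
\begin{frontmatter}

\title{A Short Proof that the Outcome Range Problem is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the right-hand sides of a linear program are known only up to intervals, its optimal solution is uncertain, and so is any quantity computed from it. The {\it outcome range problem} asks for the least and the greatest value that a given linear function can take at an optimal solution. Mohammadi and Gentili deduced that this problem is NP-hard from two earlier theorems on interval linear programs. We give a direct reduction from Max-Cut that takes a few lines. In every scenario of our program the feasible set has a componentwise greatest point, so the optimal solution can be written down by inspection. The same program shows that the problem is strongly NP-hard, and hard to approximate, even if the matrix is totally unimodular and every scenario has exactly one optimal solution.
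\end{abstract}

\end{frontmatter}

\section{Introduction}

A plan chosen to minimize cost is often judged by other criteria too, such as the emissions it causes or the material it wastes. If the data of the model are uncertain, a planner needs to know how far such a criterion can move as the optimal plan responds to the data. Mohammadi and Gentili \cite{MG} formalized this question for interval linear programs as the {\it outcome range problem}. Exact and heuristic methods for it were later studied in \cite{GRH,MGHC}.

The main theorem of \cite{MG} says that the problem is NP-hard even if only the right-hand sides are uncertain. There are several routes to this result.
(i)~The proof in \cite{MG} starts from the NP-hardness of computing the interval hull of the optimal set of an equality-constrained program \cite[Theorem~7]{GH}, and passes to inequalities by a transformation theorem \cite[Theorem~2]{GHR}.
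(ii)~Taking the objective itself as the criterion gives the worst finite optimal value, which Hlad\'{\i}k \cite{H} proved NP-hard to compute. Rada et al.\ \cite[Theorem~10]{Rada} recently treated minimum cost flows with interval capacities by a brief reduction from the longest path problem. That reduction rests on the existence of an integral worst scenario, which they derive from duality and from a cycle argument on the polytope of feasible capacities.
(iii)~Following Jeroslow's proof for bilevel programs \cite{J}, Buchheim and Duer \cite[Theorem~3]{BD} reduce 3-SAT to a question about the optimal solutions of a parametric linear program. They use one gadget to force the parameters to be binary and another to test the clauses. Each parameter occurs in several right-hand sides, so a further step is needed to obtain independent intervals.

Our aim is a proof that needs less than any of these. It has one gadget, repeated for each edge of a graph. It uses no duality, no transformation theorem and no device for forcing binary values. The only facts it takes as known are that Max-Cut is NP-hard and that a convex function on a cube attains its maximum at a vertex. We do not use the arguments of \cite{GH,H,MGHC}, and have not compared ours with them in detail.

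The ingredients are classical. Obtaining a minimum by pushing a variable against two upper bounds is a standard step in bilevel hardness proofs, and appears in \cite{BD}. The expression $x_u+x_v-2y_{uv}$ is the usual linearization of a cut \cite{DL}, and $\sum_{uv}|b_u-b_v|$ is the Lov\'asz extension of the cut function \cite{L}. Poljak and Rohn \cite{PR} used Max-Cut for a different interval problem, that of testing nonsingularity. Our contribution is to combine these ideas in an interval program whose scenarios can all be solved at sight.

Section~\ref{sec:example} presents the gadget as a small example, and Section~\ref{sec:problem} defines the problem. The whole proof is in Section~\ref{sec:proof}. Section~\ref{sec:properties} records further consequences of the construction, and Section~\ref{sec:conclusions} concludes.

\section{Counting Leftover Parts: An Introductory Example}\label{sec:example}

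A workshop makes amounts $x_1,x_2$ of two parts, within uncertain capacities $b_1,b_2\in[0,1]$, and joins an amount $y$ of each into pairs. It earns one unit per part made and one more per pair joined, so it solves
\[
\max\; x_1+x_2+y\quad\text{subject to}\quad 0\le y\le x_1\le b_1,\quad 0\le y\le x_2\le b_2 .
\]
The best plan is $x_1=b_1$, $x_2=b_2$, $y=\min\{b_1,b_2\}$. The amount of parts left unpaired is then
\[
x_1+x_2-2y=|b_1-b_2|.
\]
This is largest when the two capacities lie at opposite ends of their intervals. With one such term for each edge of a graph, the worst scenario will separate the endpoints of as many edges as possible.

\section{The Outcome Range Problem with Interval Right-hand Sides}\label{sec:problem}

We use the notation of \cite{MG}. The input consists of a matrix $A\in\mathbb{Q}^{m\times n}$, vectors $c,r\in\mathbb{Q}^n$, and an interval vector $\mathbf{b}=\{b\in\mathbb{R}^m:\underline{b}\le b\le\overline{b}\}$ with rational bounds. A right-hand side is {\it uncertain} if $\underline{b}_i<\overline{b}_i$. Each {\it scenario} $b\in\mathbf{b}$ determines the linear program
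\[
\min\; c^Tx\quad\text{subject to}\quad Ax\le b,\quad x\ge 0 .
\]
The {\it optimal set} $\Omega_b$ consists of the points that are optimal in at least one scenario. Problem ORP$_b$ is to compute, for the {\it outcome function} $f(x)=r^Tx$, the two values
\[
\underline{f}=\min\{f(x):x\in\Omega_b\},\qquad \overline{f}=\max\{f(x):x\in\Omega_b\}.
\]
As in \cite{MG}, we consider only instances in which $\Omega_b$ is nonempty and bounded.

\section{NP-hardness of the Outcome Range Problem (ORP$_b$)}\label{sec:proof}

For a simple graph $G=(V,E)$, let $\operatorname{mc}(G)$ be the maximum, over $S\subseteq V$, of the number of edges with exactly one endpoint in $S$. Given $G$ and an integer $k$, deciding whether $\operatorname{mc}(G)\ge k$ is NP-complete \cite{GJS}.

\begin{theorem}[{\cite[Theorem~1]{MG}}]\label{thm:main}
Computing either of the two values $\underline{f}$ and $\overline{f}$ in ORP$_b$ is NP-hard.
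\end{theorem}

\begin{proof}
Given $G$, take a variable $x_v\ge0$ for each vertex and a variable $y_e\ge0$ for each edge. Consider the interval program
\begin{equation}\label{eq:lp}
\min\; -\sum_{v\in V}x_v-\sum_{e\in E}y_e
\quad\text{subject to}\quad
x_v\le[0,1]\;\;(v\in V),\quad y_e-x_v\le0\;\;(v\in e\in E),
\end{equation}
with the outcome function $f(x,y)=\sum_{uv\in E}(x_u+x_v-2y_{uv})$.

A scenario is a choice of $b\in[0,1]^V$. In this scenario every feasible point satisfies
\[
x_v\le b_v\;\;(v\in V),\qquad y_{uv}\le\min\{b_u,b_v\}\;\;(uv\in E).
\]
The point that meets all these bounds with equality is feasible, so it is the unique optimal solution. In particular, $\Omega_b$ is nonempty and bounded. The outcome at this point is
\begin{equation}\label{eq:outcome}
\sum_{uv\in E}\bigl(b_u+b_v-2\min\{b_u,b_v\}\bigr)=\sum_{uv\in E}|b_u-b_v|.
\end{equation}
This function of $b$ is convex, so its maximum over $[0,1]^V$ is attained at a $0$--$1$ vector. At the indicator vector of a set $S$, it counts the edges with exactly one endpoint in $S$. Hence $\overline{f}=\operatorname{mc}(G)$. Replacing $f$ by $-f$ gives the claim for $\underline{f}$.
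\end{proof}

\section{Properties of the Hard Instances}\label{sec:properties}

The proof of the theorem is complete, but program (\ref{eq:lp}) gives more. Corollary~\ref{cor:restricted} lists restrictions under which hardness persists, Corollary~\ref{cor:hull} treats outcome functions that are single coordinates, and Corollary~\ref{cor:approx} concerns approximation.

\begin{corollary}\label{cor:restricted}
Fix a rational $\delta>0$. Problem ORP$_b$ is strongly NP-hard even if $A$ is totally unimodular, $c=(-1,\dots,-1)^T$, every scenario has exactly one optimal solution, and every right-hand side is either $0$ or $[1,1+\delta]$.
\end{corollary}

\begin{proof}
Each row of the matrix of (\ref{eq:lp}) has one entry $1$, at most one entry $-1$, and zeros elsewhere. Its transpose is therefore a submatrix of the incidence matrix of a directed graph, and is totally unimodular \cite[Section~19.3]{S}. Replace each interval $[0,1]$ by $[1,1+\delta]$. Our description of the optimal solution used only $b\ge0$, so it still holds. Substituting $b_v=1+\delta t_v$ with $t\in[0,1]^V$ in (\ref{eq:outcome}) gives $\overline{f}=\delta\operatorname{mc}(G)$. The coefficients of $f$ are the vertex degrees and $-2$, and all other numbers in the instance are constants.
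\end{proof}

Thus the hardness does not depend on infeasible scenarios. Route (ii) of the introduction cannot show this: if $r=c$ and every scenario has an optimal solution, then $\underline{f}$ and $\overline{f}$ are simply the optimal values for $\overline{b}$ and $\underline{b}$.

The argument in \cite{MG} gives hardness for outcome functions of the form $f(x)=x_i$. We recover this form as well.

\begin{corollary}\label{cor:hull}
Computing the maximum of a single coordinate over $\Omega_b$ is strongly NP-hard.
\end{corollary}

\begin{proof}
Add to (\ref{eq:lp}) a variable $w\ge0$ of cost zero, with the constraints $w-f(x,y)\le0$ and $f(x,y)-w\le0$. At every feasible point of (\ref{eq:lp}) we have $f\ge0$, because $y_{uv}\le x_u$ and $y_{uv}\le x_v$. So in each scenario the new feasible points are exactly the old ones extended by $w=f(x,y)$, and their costs are unchanged. The maximum of $w$ over the new optimal set is therefore $\operatorname{mc}(G)$.
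\end{proof}

Adding slack variables puts this program in the form $Ax=\mathbf{b}$, $x\ge0$, without changing the values that $w$ takes at optimal solutions. The NP-hardness of the interval hull \cite[Theorem~7]{GH}, which is the starting point of \cite{MG}, thus follows too.

For the last result, let $\alpha(G)$ be the largest size of an independent set of $G$. Zuckerman's theorem on cliques \cite{Z}, applied to the complement graph, states that for every fixed $\varepsilon\in(0,1)$ it is NP-hard to approximate $\alpha(G)$ within a factor $|V|^{1-\varepsilon}$.

\begin{corollary}\label{cor:approx}
Fix $\varepsilon\in(0,1)$, and let $p$ denote the number of uncertain right-hand sides. It is NP-hard to approximate $\overline{f}$ within a factor $p^{1-\varepsilon}$, even for programs of the form (\ref{eq:lp}) with $r\in\{-1,1\}^n$ and $\overline{f}\ge1$.
\end{corollary}

\begin{proof}
Use (\ref{eq:lp}) with $f(x,y)=\sum_v x_v-\sum_e y_e$. The outcome in scenario $b$ is $\sum_v b_v-\sum_{uv\in E}\min\{b_u,b_v\}$, which is again convex. Hence $\overline{f}=\max_{S\subseteq V}\,(|S|-|E(S)|)$, where $E(S)$ is the set of edges inside $S$. Deleting from $S$ one endpoint of each edge of $E(S)$ leaves an independent set, so $|S|-|E(S)|\le\alpha(G)$. Equality holds when $S$ is a maximum independent set. Thus $\overline{f}=\alpha(G)$, and $p=|V|$.
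\end{proof}

\section{Conclusions}\label{sec:conclusions}

We proved the NP-hardness of the outcome range problem by writing the size of a maximum cut as the largest outcome of one explicit interval program. Every scenario of this program has a closed-form solution, and some worst scenario is a vertex of the interval box. The difficulty lies entirely in choosing that vertex.

\end{document}
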